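\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\K}{\mathcal K}
\newcommand{\Hy}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vis}{\mathrm{vis}}
\newcommand{\scp}{\mathrm{sc}}
\newcommand{\eps}{\varepsilon}

\title{Lifted Reasoning from Noisy Rules without the Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A query-driven learner answers a query by returning a proof, together with the rules it had to learn from data. When these rules have exceptions, the known guarantee degrades in proportion to their number. Ge and Juba asked whether a tighter guarantee is possible. We show that it is for narrow treelike proofs, and we determine what it costs. Suppose a universal query has a treelike resolution proof of polylogarithmic width from a knowledge base and unknown rules that jointly fail with probability $\eps$. We find explicit lifted rules, and a proof from them, that jointly fail with probability at most $(1+c)\eps/\eta+\gamma$. Here $\eta$ is the concealment parameter and $c,\gamma>0$ are arbitrary. The knowledge base may use predicates that are never observed. On instances of size $n$ the running time is $\exp\bigl(2^{(\log n)^{1/2+o(1)}}\bigr)$. We prove that the exponent $1/2$ is optimal unless SAT has randomized $2^{n^{o(1)}}$-time algorithms, even for learners that may return arbitrary resolution proofs. The time drops to quasipolynomial when all predicates are observable. Without the width bound it rises, under the same assumption, to at least $\exp(n^{1/\mathrm{poly}\log\log n})$, already for unit propagation.
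\end{abstract}

\section{Introduction}

Rules learned from data have exceptions. A proof may use many such rules, and its conclusion is guaranteed only where all of them hold. In the PAC-semantics of \citet{valiant} this is accounted for by the union bound: a conclusion drawn from $S$ rules, each wrong with probability $\eps$, is wrong with probability at most $S\eps$. With a hundred rules and one percent noise, the bound says nothing.

For arbitrary rules the union bound is tight. A \emph{query-driven} learner \citep{juba19}, however, chooses its rules. It receives a knowledge base, a query and partial examples, and looks for additional premises that complete a proof. If some sufficient set of premises fails only on one small group of exceptional examples, we would like the learner to find a set that is about as good.

\citet{gejuba} developed query-driven learning for universally quantified clauses over an infinite domain. Their algorithm runs in quasipolynomial time, and it is complete when the missing premises are \emph{perfectly} valid. They note that tolerating a few counterexamples per clause gives an error bound that grows with the number of learned clauses, and they leave open whether one can do better.

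The difficulty is that the joint error of a set of rules does not decompose along the proof. In one example, different individuals may violate different rules. Also, branches of the proof that differ only on an unobserved predicate may be violated by the same individual. So the best premises for one branch depend on the premises chosen for all the others.

Our approach gives up on identifying the best premises. We prove each subgoal several times, from different premises, and assert only that \emph{one} of these sets of premises holds. If the data is suitably reweighted between attempts, a polylogarithmic number of attempts brings the joint error close to the optimum. Applying this at every scale of the proof multiplies the redundancy, which leads to a running time strictly between quasipolynomial and exponential. We then show that this multiplication is unavoidable.

\paragraph{Our contribution}
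Let $n$ bound the sizes of the instantiated knowledge base, of the unknown proof, and of each example, as defined below.
\begin{itemize}
\item We give a lifted algorithm that competes with every treelike proof of polylogarithmic width whose premises have joint error $\eps$. Its own premises have joint error at most $(1+c)\eps/\eta+\gamma$, however many there are. The running time is $\exp\bigl(2^{(\log n)^{1/2+o(1)}}\bigr)$, which is $2^{n^{o(1)}}$ (Theorem~\ref{thm:main}, Corollary~\ref{cor:width}). The algorithm also tolerates adversarially replaced examples.
\item We prove a matching lower bound of $\exp\bigl(2^{(\log n)^{1/2-o(1)}}\bigr)$, assuming that SAT has no randomized $2^{n^{o(1)}}$-time algorithm. It holds even if the optimal error is $o(1)$, the learner needs only error $1/2$, and its proof need not be treelike (Theorem~\ref{thm:lower}). Without noise, the same problem takes quasipolynomial time.
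\item We identify the roles of unobserved predicates and of width. If every predicate is observable, quasipolynomial time suffices (Theorem~\ref{thm:obs}). If only the space of the proof is bounded, as in \citet{gejuba}, the same assumption forces time $\exp(n^{1/\mathrm{poly}\log\log n})$, even with space $2$ and complete examples (Theorem~\ref{thm:wide}).
\end{itemize}

\section{Logical Setting}

\paragraph{Syntax.}
We use the language of \citet{gejuba}: relational first-order logic without equality, with the natural numbers as names. A \emph{$\forall$-clause} is a universally quantified disjunction of literals, and a \emph{CNF} is a finite set of $\forall$-clauses. The input is a CNF $\K$ and a non-tautological query clause $\varphi(\vec x)$ with $k$ variables.

Each predicate is declared \emph{observable} or \emph{hidden}. Both kinds may occur in $\K$ and $\varphi$, but learned clauses use only observable predicates. For instance, test results may be observable while the diseases they indicate are hidden. The setting of Ge and Juba is the case with no hidden predicates.

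\paragraph{Semantics.}
A model assigns a truth value to every ground atom. It satisfies a $\forall$-clause if it satisfies every instance obtained by substituting names for the variables.

\subsection{Resolution}

Let $\A$ be the set of atoms built from the predicates of the input, with arguments among $\vec x$ and the names in the input (we add one name if there is none). Let $\K^\circ$ be the set of instances of clauses of $\K$ over $\A$, and let $N\ge2$ bound $|\A|$ and $|\K^\circ|$. The number $N$ does not depend on the domain. It is polynomial in the input when the arities and the number of variables per clause of $\K$ are bounded.

Throughout, $\Hy$ denotes a CNF over the observable atoms of $\A$. A \emph{resolution proof of $\varphi$ from $\K\wedge\Hy$} derives $\varphi$ from $\K^\circ\cup\Hy$ by cuts and weakenings over $\A$, with every line read as a $\forall$-clause. It is \emph{treelike} if each line is used at most once. Its \emph{width} is the largest number of literals in a line. Prolog-style derivation trees built from short rules are treelike proofs of small width.

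It is convenient to let the proof determine the premises.

\begin{definition}[Proof Tree]
A \emph{proof tree} $T$ is a binary decision tree that queries atoms of $\A$, possibly with repetitions. Its \emph{size} is its number of leaves. Given a set of literals $\pi$, called the \emph{context}, associate with each leaf the union of $\pi$ and the literals on its path. The leaf is \emph{closed} if this set is inconsistent or falsifies a clause of $\K^\circ$. Otherwise it is \emph{open}, and it \emph{asserts} the clause formed by the negations of the observable literals in the set.

We write $\Hy(T,\pi)$ for the set of asserted clauses. We write $\Hy(T)=\Hy(T,\pi_0)$, where $\pi_0$ consists of the negated literals of $\varphi$.
\end{definition}

Every proof tree gives a treelike resolution proof of $\varphi$ from $\K\wedge\Hy(T)$. To obtain it, remove the queries whose answers are already determined, and label each vertex by the negation of its set of literals. Conversely, narrow treelike proofs give shallow proof trees, by the balancing argument of \citet{spira}.

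\begin{lemma}\label{lem:balance}
Suppose $\varphi$ has a treelike resolution proof from $\K\wedge\Hy$ with $S_0$ leaves and width $w$. Let $g=\lfloor\log_{3/2}S_0\rfloor+1$. Then there is a proof tree $T$ of depth at most $wg$ and size at most $(w+1)^g$ such that every clause of $\Hy(T)$ contains a clause of $\Hy$.
\end{lemma}

\begin{proof}
Along each consistent branch we maintain a subproof whose root is falsified. Some of its subtrees have been cut off because their roots are satisfied, and we call the remaining leaves \emph{live}. Initially the subproof is the whole proof. By soundness of resolution there is always a live leaf.

If there are $s\ge2$ live leaves, choose a line with between $s/3$ and $2s/3$ live leaves below it. Query its literals until one is true. If one is true, cut the line off; otherwise descend to it. At most $2s/3$ live leaves remain in either case. If $s=1$, query the literals of the live leaf in the same way. By soundness, every consistent branch falsifies this leaf, which is a clause of $\K^\circ$ or of $\Hy$. There are at most $g$ rounds, each with at most $w$ queries and $w+1$ outcomes.
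\end{proof}

\section{PAC-semantics}

Models are drawn from an unknown distribution $\mathcal P$. The \emph{error} of a sentence $\psi$ is $\err(\psi)=\Pr_{M\sim\mathcal P}[M\not\models\psi]$, and $\psi$ is \emph{$(1-\eps)$-valid} if its error is at most $\eps$. A single violating tuple makes a model count as an error. If $\K\wedge\Hy\models\varphi$, then
\[
\err(\K\Rightarrow\varphi)\;\le\;\err(\Hy)\;\le\;\sum_{C\in\Hy}\err(C).
\]
Testing clauses one at a time controls only the sum on the right. We want to minimize the middle term.

\begin{example}\label{ex:tests}
Let $\K$ say that a machine $x$ is safe if each of its $S$ parts works, and that part $i$ works if it passes either of two tests $A_i(x)$ and $B_i(x)$. Only the tests are observable, and the query says that all machines are safe. Suppose the rules $\forall x\,A_i(x)$ all fail on the same event, of probability $\eps$. Suppose the rules $\forall x\,B_i(x)$ fail on disjoint events, each of probability $\eps/2$. Choosing the better rule for each part gives error $S\eps/2$. The rules $\forall x\,(A_i(x)\vee B_i(x))$ have joint error at most $\eps$.
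\end{example}

\section{Observability and Learnability}

\subsection{Observation Model}

An example is a \emph{partial model} $\rho$. It is produced from $M\sim\mathcal P$ by a masking process $\Theta$, which may depend on $M$ and reveals the values of finitely many ground atoms.

\begin{definition}[Views and Bags]
The \emph{view} of $\rho$ at a tuple of names $\vec a$ is the set of observable literals over $\A$ that are true in $\rho$ after substituting $\vec a$ for $\vec x$. The \emph{bag} of $\rho$ is the set of all its views. A view \emph{falsifies} a clause if it contains the negation of each of its literals.
\end{definition}

We assume that examples are presented as bags, and we let $b$ bound their size. If $\rho$ mentions $z$ names, then its bag has at most $(z+1)^k$ views and can be listed by trying that many tuples, since all unmentioned names behave alike.

The \emph{visible error} $\vis(\Hy)$ is the probability that some view of a random example falsifies some clause of $\Hy$. It is at most $\err(\Hy)$. Bounded concealment \citep{michael,gejuba} is the converse inequality.

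\begin{definition}[Bounded Concealment]
$\Theta$ is \emph{$(1-\eta)$-concealing} for a class of CNFs if $\vis(\Hy)\ge\eta\cdot\err(\Hy)$ for every $\Hy$ in the class.
\end{definition}

Let $F(T,\pi)$ be the set of views that falsify some clause of $\Hy(T,\pi)$. We combine trees in two ways. If $\tau$ is a tree with $l$ leaves, then $\tau[T_1,\dots,T_l]$ attaches $T_i$ at its $i$th leaf. The \emph{product} $T\circ T'$ attaches $T'$ at every leaf of $T$.

\begin{observation}\label{obs:comb}
If the leaves of $\tau$ have paths $\pi_1,\dots,\pi_l$, then
\begin{align}
F(\tau[T_1,\dots,T_l],\pi)&=\textstyle\bigcup_i F(T_i,\pi\cup\pi_i),\label{eq:union}\\
F(T\circ T',\pi)&\subseteq F(T,\pi)\cap F(T',\pi).\label{eq:inter}
\end{align}
\end{observation}

\begin{proof}
Equation~\eqref{eq:union} restates the definition. For \eqref{eq:inter}, the set of literals at a leaf of $T\circ T'$ is the union of the sets at a leaf of $T$ and a leaf of $T'$. If the leaf of the product is open, then both of these are open, and its clause contains both of theirs.
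\end{proof}

\subsection{Reweighting Bags}

The next procedure turns a method for minimizing a sum into a method for minimizing the weight of a union.

\begin{definition}[Reweighting]\label{def:rew}
Let $B^1,\dots,B^m$ be finite sets of items, with weights $\beta_1,\dots,\beta_m\ge0$. Put $B^j_0=B^j$. In round $t=1,\dots,r$, give each item $i$ the weight
\[
\mu_t(i)=\sum_{j\,:\,i\in B^j_{t-1}}\frac{\beta_j}{|B^j_{t-1}|}.
\]
The round is \emph{answered} by a set $F_t$ of items, and we put $B^j_t=B^j_{t-1}\cap F_t$. Bag $j$ \emph{survives} if $B^j_r\neq\emptyset$.
\end{definition}

\begin{lemma}\label{lem:rew}
Suppose every bag has at most $b$ items, and there is a set $F^*$ with $\mu_t(F_t)\le\alpha\,\mu_t(F^*)$ for all $t$. Let $\beta^*$ be the total weight of the bags that meet $F^*$. Then the surviving bags have total weight at most $\alpha\, b^{1/r}\beta^*$.
\end{lemma}

\begin{proof}
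Bag $j$ contributes at most $\beta_j$ to $\mu_t(F^*)$, and it contributes nothing if it misses $F^*$. Hence $\mu_t(F_t)\le\alpha\beta^*$ for every $t$. A surviving bag $j$ contributes $\beta_j|B^j_t|/|B^j_{t-1}|$ to $\mu_t(F_t)$. By the inequality of arithmetic and geometric means,
\[
\frac1r\sum_{t=1}^r\frac{|B^j_t|}{|B^j_{t-1}|}\;\ge\;\left(\frac{|B^j_r|}{|B^j_0|}\right)^{1/r}\ge\; b^{-1/r}.
\]
Multiply by $\beta_j$ and sum over the surviving bags. The left side sums to at most $\frac1r\sum_t\mu_t(F_t)\le\alpha\beta^*$.
\end{proof}

\section{Query-Driven Algorithm}

We compete with proof trees of size at most $S$ and depth at most $d$, where $d\ge1$. The algorithm has a recursion depth $D$ and a redundancy $r\ge2$. Put
\[
\lambda=\lceil S^{1/D}\rceil,\qquad L=\lambda d+1.
\]
Algorithm~\ref{alg:search} tries every possible top part of the unknown tree and solves the remaining subproblems recursively. It coordinates the subproblems by reweighting, with a bag that lists the subproblems in which a view could cause an error. Algorithm~\ref{alg:learn} uses reweighting once more, to coordinate the views that belong to the same example.

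\begin{algorithm}[t]
\caption{\textsc{Search}$(\pi,h,\mu)$}\label{alg:search}
\KwIn{Context $\pi$, level $h$, finitely supported weights $\mu$ on views}
\lIf{$h=0$}{\Return a single leaf}
\ForEach{tree $\tau$ of size $l\le L$ and depth at most $d$, with leaf paths $\pi_1,\dots,\pi_l$}{
 Start a reweighting with one bag $\{(u,1),\dots,(u,l)\}$ of weight $\mu(u)$ for each $u$ in the support of $\mu$\;
 \For{$t=1,\dots,r$}{
  $T_{i,t}\leftarrow\textsc{Search}(\pi\cup\pi_i,\;h-1,\;\mu_t(\cdot,i))$ for $i=1,\dots,l$\;
  Answer round $t$ with $F_t=\{(u,i):u\in F(T_{i,t},\pi\cup\pi_i)\}$\;
 }
 $T_\tau\leftarrow\tau[\,T_{1,1}\circ\dots\circ T_{1,r},\;\dots,\;T_{l,1}\circ\dots\circ T_{l,r}\,]$\;
}
\Return a tree $T_\tau$ that minimizes $\mu(F(T_\tau,\pi))$\;
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{TolerantLearn}}\label{alg:learn}
\KwIn{$\K$, $\varphi$, the bags of $m$ examples, threshold $\eps'$}
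Start a reweighting on the $m$ bags, each of weight $1$\;
\For{$t=1,\dots,r$}{
 $T_t\leftarrow\textsc{Search}(\pi_0,D,\mu_t)$\;
 Answer round $t$ with $F(T_t,\pi_0)$\;
}
$T\leftarrow T_1\circ\dots\circ T_r$\;
\lIf{at most $\eps' m$ bags meet $F(T,\pi_0)$}{\Return $T$ and $\Hy(T)$}
\Return \texttt{None}\;
\end{algorithm}

\begin{lemma}\label{lem:search}
Let $T$ be the output of \textsc{Search}$(\pi,h,\mu)$. For every proof tree $T^*$ of size at most $\lambda^h$ and depth at most $d$,
\[
\mu(F(T,\pi))\le L^{h/r}\,\mu(F(T^*,\pi)).
\]
\end{lemma}

\begin{proof}
We use induction on $h$. If $h=0$, both trees are a single leaf.

Let $h\ge1$, and consider the vertices of $T^*$ with more than $\lambda^{h-1}$ leaves below them. They are internal, they are closed under taking ancestors, and there are at most $\lambda$ of them at each depth. So they are the internal vertices of a tree $\tau$ with $l\le L$ leaves. Thus $T^*=\tau[T^*_1,\dots,T^*_l]$, where each $T^*_i$ has size at most $\lambda^{h-1}$.

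Consider the iteration for this $\tau$, and let $F^*=\{(u,i):u\in F(T^*_i,\pi\cup\pi_i)\}$. Summing the induction hypothesis over $i$ gives $\mu_t(F_t)\le L^{(h-1)/r}\mu_t(F^*)$ in every round. By \eqref{eq:union}, the bag of $u$ meets $F^*$ exactly when $u\in F(T^*,\pi)$. By \eqref{eq:union} and \eqref{eq:inter}, if $u\in F(T_\tau,\pi)$ then some $(u,i)$ lies in every $F_t$, so the bag of $u$ survives. Lemma~\ref{lem:rew}, with bags of size at most $L$, gives the bound for $T_\tau$. The output is at least as good.
\end{proof}

Logarithms are to base $2$ unless indicated. Write $\Lambda(n)=2^{\sqrt{\log n\,\log\log n}}$, and let $|\varphi|$ be the number of literals of $\varphi$.

\begin{theorem}\label{thm:main}
Fix $c\in(0,1]$. Let $\eps\in[0,1]$, let $\gamma,\delta\in(0,1)$, let $n\ge\max\{N,S,d,b,16\}$, and put $D=\lceil\sqrt{\log n/\log\log n}\,\rceil$. There is $d'=d\,\Lambda(n)^{O(1)}$ such that the following holds whenever $\Theta$ is $(1-\eta)$-concealing for the observable CNFs over $\A$ of width at most $d'+|\varphi|$. With suitable $r$ and $\eps'$, Algorithm~\ref{alg:learn} uses
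\[
m=O\!\left(\frac{S\,(d\log n)^{O(D)}+\log(1/\delta)}{\eta\gamma}\right)
\]
examples, runs in time $\exp\bigl(d\,\Lambda(n)^{O(1)}\bigr)\cdot\mathrm{poly}(m)$, and with probability at least $1-\delta$ satisfies:
\begin{itemize}
\item (\textbf{soundness}) If it returns $T$, then $\Hy(T)$, and hence $\K\Rightarrow\varphi$, has error at most $(1+c)\eps/\eta+\gamma$.
\item (\textbf{completeness}) It returns a tree if some proof tree $T^*$ of size at most $S$ and depth at most $d$ has $\vis(\Hy(T^*))\le\eps$. In particular, it does so if $\Hy(T^*)$ is $(1-\eps)$-valid.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\theta=c/5$, and set
\[
r=\max\{2,\lceil\log_{1+\theta}(bL^D)\rceil\},\qquad \eps'=(1+\theta)\bigl((1+\theta)\eps+\theta\eta\gamma\bigr).
\]
We have $L\le3dS^{1/D}\le3d\,\Lambda(n)$ and $r=O(\log^2n)$. Therefore $r^D=\Lambda(n)^{O(1)}$ and $(Lr)^D\le S(d\log n)^{O(D)}$.

\medskip\noindent\textbf{(1) Running time.}
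Let $d_h$ be the largest depth of an output of \textsc{Search} at level $h$. Then $d_0=0$ and $d_h\le d+rd_{h-1}$. So the final tree has depth at most $d'=2dr^D$, and its clauses have width at most $d'+|\varphi|$.

There are $N^{O(L)}$ trees $\tau$, so the number of calls is at most $r(N^{O(L)}Lr)^D=\exp(d\,\Lambda(n)^{O(1)})$. Each iteration handles trees of size at most $2^{d'}$ and at most $mb$ views. All weights are rationals whose denominators divide $b!\,(L!)^D$. The time bound follows.

\medskip\noindent\textbf{(2) Uniform convergence.}
The final tree is determined by the trees $\tau$ selected in the calls that contribute to it. There are at most $2r(Lr)^{D-1}$ such calls. So the final tree belongs to a class $\mathcal T$ that does not depend on the sample and has $\log|\mathcal T|=O((Lr)^D\log N)$. If a tree $T^*$ as in the completeness statement exists, add one to $\mathcal T$.

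Let $\hat e(T)$ be the fraction of sample bags that meet $F(T,\pi_0)$, and let $e(T)=\vis(\Hy(T))$ be its expectation. By Bernstein's inequality, each $T$ violates
\begin{equation}\label{eq:conv}
|\hat e(T)-e(T)|\le\theta\,(e(T)+\eta\gamma)
\end{equation}
with probability at most $2\exp(-\theta^2\eta\gamma m/3)$. For the stated $m$, with probability at least $1-\delta$, inequality~\eqref{eq:conv} holds for all $T\in\mathcal T$. We assume this from now on.

\medskip\noindent\textbf{(3) Soundness.}
A returned tree has $\hat e(T)\le\eps'$. By \eqref{eq:conv} and $\theta\le1/5$,
\[
e(T)\le\frac{(1+\theta)^2}{1-\theta}\,\eps+\frac{\theta(2+\theta)}{1-\theta}\,\eta\gamma\le(1+c)\eps+\eta\gamma.
\]
Bounded concealment gives $\err(\Hy(T))\le e(T)/\eta$.

\medskip\noindent\textbf{(4) Completeness.}
Let $F^*=F(T^*,\pi_0)$. Since $S\le\lambda^D$, Lemma~\ref{lem:search} shows that the rounds of Algorithm~\ref{alg:learn} satisfy the hypothesis of Lemma~\ref{lem:rew} with $\alpha=L^{D/r}$. By \eqref{eq:inter}, every bag that meets $F(T,\pi_0)$ survives. Hence
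\begin{equation}\label{eq:emp}
\hat e(T)\le(bL^D)^{1/r}\,\hat e(T^*)\le(1+\theta)\,\hat e(T^*).
\end{equation}
By \eqref{eq:conv} for $T^*$, this is at most $\eps'$.
\end{proof}

When $d$ is polylogarithmic, $(d\log n)^{O(D)}=n^{o(1)}$. The learned CNF is then large, but step (2) describes it with $Sn^{o(1)}$ bits, and the sample size depends only on this description.

Inequality~\eqref{eq:emp} holds for every sample, so contamination is easy to handle. Suppose an adversary replaces a $\zeta$ fraction of the examples by arbitrary bags of size at most $b$. Each $\hat e(T)$ changes by at most $\zeta$. Raising $\eps'$ by $(1+\theta)\zeta$ preserves completeness and adds at most $3\zeta/\eta$ to the error bound.

\begin{corollary}\label{cor:width}
Let $N,b\le n$. Suppose $\varphi$ has a treelike resolution proof with at most $n$ leaves and width $(\log n)^{O(1)}$ from $\K\wedge\Hy$, where $\Hy$ is $(1-\eps)$-valid. Under bounded concealment as in Theorem~\ref{thm:main}, with probability $1-\delta$ we can find a treelike proof of $\varphi$ from $\K\wedge\Hy_0$ with $\err(\Hy_0)\le(1+c)\eps/\eta+\gamma$, in time
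\[
\exp\bigl(2^{O(\sqrt{\log n}\,\log\log n)}\bigr)\cdot\mathrm{poly}\bigl(1/\eta,\,1/\gamma,\,\log(1/\delta)\bigr).
\]
\end{corollary}

\begin{proof}
Lemma~\ref{lem:balance} gives a proof tree of polylogarithmic depth and size $n^{O(\log\log n)}$ whose clauses follow from $\Hy$. Apply Theorem~\ref{thm:main} with $n^{O(\log\log n)}$ in place of $n$.
\end{proof}

\subsection{When Every Predicate Is Observable}

Without hidden predicates, a single view can cause an error in only one branch. So the inner problem can be solved exactly.

\begin{theorem}\label{thm:obs}
If every predicate is observable, the guarantees of Theorem~\ref{thm:main} can be achieved with $d'=O(d\log n)$, with $m=O\bigl((S\log^2n+\log(1/\delta))/(\eta\gamma)\bigr)$ examples, and in time $n^{O(d)}\mathrm{poly}(m)$.
\end{theorem}

\begin{proof}
Suppose the root of a tree queries $A$. A view that falsifies a clause asserted in one subtree contains $A$, and a view that falsifies a clause asserted in the other contains $\neg A$. So the union in \eqref{eq:union} is disjoint.

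Let $f(\pi,h,s)$ be the minimum of $\mu(F(T,\pi))$ over trees of depth at most $h$ and size at most $s$. It is the cost of a single leaf if $h=0$ or $s=1$. Otherwise it is the smaller of that cost and
\[
\min_{A\in\A,\;0<s'<s}\Bigl(f(\pi\cup\{A\},h-1,s')+f(\pi\cup\{\neg A\},h-1,s-s')\Bigr).
\]
This recursion finds an optimal tree for $(\pi_0,d,S)$ in time $n^{O(d)}\mathrm{poly}(m)$.

Use it in place of \textsc{Search} in Algorithm~\ref{alg:learn}, with $r=\lceil\log_{1+\theta}n\rceil$. Lemma~\ref{lem:rew} applies with $\alpha=1$ and gives $\hat e(T)\le(1+\theta)\hat e(T^*)$. The output has depth at most $dr$ and lies in a class of size $N^{O(rS)}$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\section{Lower Bounds}

When $\eps=0$, each leaf can be tested against the sample separately. Exhaustive recursion then takes time $N^{O(d)}\mathrm{poly}(m,b)$, even with hidden predicates. We now show that noise forces the larger running time of Theorem~\ref{thm:main}.

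Both lower bounds are propositional, so they also apply to lifted learners. They assume that \emph{SAT has no bounded-error randomized algorithm with running time $2^{n^{o(1)}}$}. This follows from the randomized exponential time hypothesis.

\subsection{A Source of Hard Noise}

We use the following theorem of \citet[Main Theorem 1.4]{dhk}. Every language in NP has a nonadaptive PCP verifier that, on inputs of length $n_0$, uses $O(\log n_0)$ random bits, makes $(\log\log n_0)^{O(1)}$ queries to a proof over an alphabet of size at most $n_0$, has perfect completeness, and has soundness error $1/\mathrm{poly}(n_0)$.

Fix a SAT instance $\Phi$ of sufficiently large length $n_0$. Let $\Gamma$ be the verifier's alphabet and $V$ its set of random strings. By a constant number of repetitions and by padding, we may assume that the soundness error is at most $1/n_0$, that $n_0\le|V|\le n_0^{O(1)}$, and that the verifier reads exactly $t=\lceil(\log\log n_0)^{\kappa_0}\rceil$ distinct positions, for a constant $\kappa_0\ge1$. Put
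\[
\Sigma=\Gamma^t,\qquad W=2^{\lfloor(\log n_0)/(20t)\rfloor}.
\]
Then $W=n_0^{o(1)}$, and $W$ exceeds every fixed power of $\log n_0$.

A \emph{labeling} is a partial function from $V$ to $\Sigma$, viewed as a set of pairs. It is \emph{dense} if its domain has at least $|V|/W^{4/3}$ elements. The next lemma adapts the list argument of \citet{dinursafra}.

\begin{lemma}\label{lem:noise}
In time $n_0^{O(t)}$ one can sample a set $\omega\subseteq V\times\Sigma$ with the following properties.
\begin{enumerate}
\item If $\Phi$ is satisfiable, some total labeling $a^*$ meets $\omega$ with probability at most $W^{-7}$.
\item If $\Phi$ is unsatisfiable, each dense labeling misses $\omega$ with probability at most $\exp(-W^{3/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=W^{-10}$, so that $q^t\ge n_0^{-1/2}$. Put into $\omega$ every pair $(v,a)$ such that the verifier with coins $v$ rejects the answers $a$. Then perform $W^3$ independent trials. In each trial, let $y$ be a random query of a random $v\in V$, and let $U\subseteq\Gamma$ contain each symbol independently with probability $q$. Add to $\omega$ every pair $(v',a)$ such that $v'$ queries $y$ and $a$ answers this query with a symbol of $U$.

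If $\Phi$ is satisfiable, let $a^*$ answer according to a correct PCP proof. A trial adds a pair of $a^*$ only if $U$ contains the symbol of that proof at $y$. This happens in some trial with probability at most $W^3q=W^{-7}$.

Now let $\Phi$ be unsatisfiable, and fix a dense labeling. We may assume that all its pairs are accepted. For each position $y$, list the symbols that the labeling gives to $y$. Call $y$ \emph{big} if its list has more than $1/q$ symbols.

Suppose at least half of the domain queries no big position. A proof drawn at random from the lists is then accepted with probability at least $\frac12W^{-4/3}q^t>1/n_0$, contradicting soundness. So a trial picks a big position with probability at least $W^{-4/3}/(2t)$. In that case $U$ meets its list with probability at least $1/2$, and a pair of the labeling is added. All trials fail with probability at most $\exp(-W^{5/3}/(4t))\le\exp(-W^{3/2})$.
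\end{proof}

\subsection{The Running Time Is Optimal}

\begin{theorem}\label{thm:lower}
Under the assumption above, there is a constant $\kappa$ such that no randomized algorithm solves the following problem in time $\exp\bigl(2^{\sqrt{\log n}/(\log\log n)^\kappa}\bigr)$.

The input is a perfectly valid propositional $\K$ and a query $\varphi$, with $N\le n$. The examples reveal every observable atom, so $\eta=1$. Some proof tree $T^*$ of depth at most $\log n$ has $\err(\Hy(T^*))\le1/\log n$. With probability $2/3$, the algorithm must return a resolution proof of $\varphi$ from $\K\wedge\Hy_0$, of any shape and width, with $\err(\Hy_0)\le1/2$.
\end{theorem}

We nest the labeling problem of Lemma~\ref{lem:noise} to depth about $\log W$. A learner that cannot find a good labeling must hedge between at least two labels at every level, which makes its clauses wider than $W$.

\paragraph{The knowledge base.}
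Let $\Delta=\log W+1$ and $R=(\Delta+1)W$, so that $2^\Delta>W$ and $R\le W^{4/3}$. A \emph{node} is a sequence $\nu\in\Sigma^{\le\Delta}$. It is \emph{terminal} if it has length $\Delta$. Each node has a \emph{pointer} $p_\nu\in V$, encoded by $\log|V|$ hidden atoms. A \emph{route} is a sequence
\[
e=(v_1,a_1,\dots,v_\Delta,a_\Delta,v_{\Delta+1}),\qquad v_i\in V,\quad a_i\in\Sigma.
\]
Its terminal node is $a_1\cdots a_\Delta$. The pointers \emph{follow} $e$ if $p_{a_1\cdots a_{i-1}}=v_i$ for $i=1,\dots,\Delta+1$.

There is an observable atom $Y_e$ for each route, and the query is a hidden atom $G$. For each route $e$, the knowledge base $\K_0$ has the clause
\[
(\text{the pointers follow }e)\wedge Y_e\;\rightarrow\;G.
\]

\paragraph{The distribution.}
Draw $\omega_1,\dots,\omega_R$ from Lemma~\ref{lem:noise}. Draw sets of routes $\xi_1,\dots,\xi_R$, each containing each route with probability $W^{-3}$. All these choices are independent. Write $\omega=\bigcup_j\omega_j$, $\xi=\bigcup_j\xi_j$ and $\Omega_j=\omega_j\cup\xi_j$.

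The atom $Y_e$ is false exactly when $e\in\xi$ and $(v_i,a_i)\in\omega$ for some $i\le\Delta$. The atom $G$ is always true, and the pointers are arbitrary. So $\K_0$ is perfectly valid.

\begin{lemma}\label{lem:width}
Let $\Phi$ be unsatisfiable, and let $\Hy$ be a CNF over the atoms $Y_e$. Suppose there is a sequence of clauses that ends with the empty clause, in which each clause mentions at most $W$ atoms and either belongs to $\K_0|_{G=0}\cup\Hy$ or is implied by at most two earlier clauses. Then $\err(\Hy)\ge1-o(1)$, uniformly in $\Hy$.
\end{lemma}

\begin{proof}
We may discard from $\Hy$ all tautologies and all clauses that are not in the sequence.

The \emph{scope} $\scp(C)$ of a clause is a set of nodes. For each pointer atom of $C$ it contains the node of that pointer, and for each atom $Y_e$ of $C$ it contains the terminal node of $e$. It also contains all prefixes of these nodes. Thus $|\scp(C)|\le R$.

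An \emph{assignment} is a partial function $P$ from nodes to $V$. If $P$ is defined on $\scp(C)$, we evaluate $C$ under $P$ by declaring $Y_e$ false exactly when $P$ follows $e$. No assignment falsifies a clause of $\K_0|_{G=0}$.

\medskip\noindent\textbf{(1) Certificates.}
Let $C\in\Hy$, and let $Q:\scp(C)\to V$ falsify $C$. We give each $\nu\in\scp(C)$ a \emph{token}.
\begin{itemize}
\item If $\nu$ is terminal, its token is the unique route with terminal node $\nu$ that $Q$ follows.
\item Otherwise its token is $(Q(\nu),a)$, where $a$ is the \emph{heavy label} of $\nu$. This is the first label that maximizes the number of terminal nodes of $\scp(C)$ extending $\nu a$.
\end{itemize}
A \emph{$j$-certificate} for an assignment $P$ is a triple $(C,Q,J)$, with $C$ and $Q$ as above and with $J\subseteq\scp(C)$ of size $j$, such that
\begin{itemize}
\item the tokens of the nodes in $J$ belong to $\Omega_1\cup\dots\cup\Omega_j$, and
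\item $P$ is defined and agrees with $Q$ on $\scp(C)\setminus J$.
\end{itemize}
We say that the certificate \emph{relies on} the nodes of $\scp(C)\setminus J$. A certificate for $P$ is also one for every extension of $P$. The set of $j$-certificates for $P$ depends only on $\Omega_1,\dots,\Omega_j$.

\medskip\noindent\textbf{(2) Removing one pointer.}
We claim that the following holds with probability $1-o(1)$.
\begin{quote}
$(*)$ Let $P$ be any assignment to fewer than $3R$ nodes, and let $\nu$ be a node outside its domain. If $P[\nu\mapsto v]$ has a certificate for every $v\in V$, then $P$ has a certificate.
\end{quote}
Fix $P$, $\nu$ and $j\in\{0,\dots,R-1\}$. Let $V_j$ be the set of $v$ such that $P[\nu\mapsto v]$ has a $j$-certificate that relies on $\nu$. For each $v\in V_j$ take the first such certificate in a fixed order, and record the token of $\nu$. The set $V_j$ and the recorded tokens are independent of $\Omega_{j+1}$. Call $(P,\nu,j)$ \emph{bad} if $|V_j|\ge|V|/R$ and no recorded token lies in $\Omega_{j+1}$.

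Condition on $\Omega_1,\dots,\Omega_j$, and suppose that $|V_j|\ge|V|/R$. If $\nu$ is not terminal, the recorded tokens form a dense labeling, and Lemma~\ref{lem:noise} applies to $\omega_{j+1}$. If $\nu$ is terminal, the token for $v$ is a route ending in $v$. These routes are distinct, so $\xi_{j+1}$ misses all of them with probability at most $\exp(-|V|/(RW^3))$. In both cases the triple is bad with probability at most $\exp(-W^{3/2})$.

There are $2^{O(\log^2n_0)}$ nodes, since $\Delta t=O(\log n_0)$. Hence there are $\exp(O(W\log^3n_0))$ triples, and with probability $1-o(1)$ none is bad.

Assume this, and suppose every $P[\nu\mapsto v]$ has a certificate. If one of these certificates does not rely on $\nu$, it is a certificate for $P$. Otherwise $V=V_0\cup\dots\cup V_{R-1}$, so $|V_j|\ge|V|/R$ for some $j$. One of the chosen $j$-certificates $(C,Q,J)$ then has the token of $\nu$ in $\Omega_{j+1}$. So $(C,Q,J\cup\{\nu\})$ is a $(j+1)$-certificate for $P$. This proves $(*)$.

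\medskip\noindent\textbf{(3) Following the refutation.}
Assume $(*)$. We show by induction along the sequence that every $P:\scp(C)\to V$ that falsifies a line $C$ has a certificate. For a clause of $\K_0|_{G=0}$ there is no such $P$. For $C\in\Hy$, take $(C,P,\emptyset)$.

For a derived line, consider the union of its scope and the scopes of its premises. It has at most $3R$ nodes. Every extension of $P$ to this union falsifies a premise, and therefore has a certificate. Removing the added nodes one at a time by $(*)$ gives a certificate for $P$.

The last line is empty, so the empty assignment has a certificate $(C,Q,J)$. Here $J=\scp(C)$, so all tokens lie in $\omega\cup\xi$.

Let $Y_e$ be a positive literal of $C$. Since $Q$ falsifies $C$, it follows $e$. So $e$ is the token of its terminal node, and $e\in\xi$. Now walk from the empty node to this terminal node. Each step along a label that is not heavy reduces the number of terminal nodes of $\scp(C)$ below the current node by at least half. Initially there are at most $W<2^\Delta$ of them, so some step $i$ uses a heavy label. Then $(v_i,a_i)$ is a token and lies in $\omega$. Hence $Y_e$ is false in the model.

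We have shown that, with probability $1-o(1)$, some clause of $\Hy$ has all its positive literals false.

\medskip\noindent\textbf{(4) Negative literals.}
Condition on $\omega$. The atoms $Y_e$ are now independent, and each is false with probability at most $RW^{-3}$. Order $\Hy$, and let $E_C$ be the event that $C$ is the first clause whose positive literals are all false.

Condition further on the positive literals of $C$ being false. The remaining atoms are still independent. The event $E_C$ now says that every earlier clause has a true positive literal, so it is increasing in these atoms. Increasing events are nonnegatively correlated under a product measure \citep{harris}. Thus, given $E_C$, each atom that occurs negatively in $C$ is false with probability at most $RW^{-3}$. So $C$ is false with conditional probability at least $1-RW^{-2}=1-o(1)$.

The events $E_C$ are disjoint, and by step (3) their total probability, averaged over $\omega$, is $1-o(1)$. The lemma follows.
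\end{proof}

It remains to turn width into size. We use the standard substitution of parities \citep[see][where it is credited to Alekhnovich and Razborov]{bensasson}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replace each atom $Z\ne G$ by the parity of two \emph{shares} $Z'$ and $Z''$, which are observable exactly when $Z$ is. Each literal becomes a conjunction of two clauses of width two. Expanding $\K_0$ by distributivity gives $\K$. In each model, the shares are uniformly random subject to their parity.

There are $2^{O(\log^2n_0)}$ routes, and each clause of $\K_0$ has width $O(\log^2n_0)$. Let $n=2^{\lceil C_0\log^2n_0\rceil}$ for a large constant $C_0$. Then $N\le n$, and we can construct $\K$ and draw an example in time $\mathrm{poly}(n)$.

\medskip\noindent\textbf{(1) Satisfiable case.}
The tree $T^*$ reads all shares of the pointer of the empty node, obtaining $v_1$. It sets $a_1=a^*(v_1)$, reads the pointer of the node $a_1$, and continues until it has found a route $e$. It then reads both shares of $Y_e$. Its depth is $2(\Delta+1)\log|V|+2\le\log n$.

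If the last parity is true, the leaf is closed. Otherwise it asserts a clause that is implied by $Y_e$. All pairs $(v_i,a_i)$ of $e$ belong to $a^*$, so every asserted clause holds unless $a^*$ meets $\omega$. Hence $\err(\Hy(T^*))\le RW^{-7}\le1/\log n$.

\medskip\noindent\textbf{(2) Unsatisfiable case.}
Fix any resolution proof of $G$ from $\K\wedge\Hy_0$ with at most $2^{W/3}$ lines, and set $G=0$. Independently for each $Z$, choose one of its shares at random and set it to a random bit. Replace the other share by $Z$ or $\neg Z$, so that the parity is $Z$. Delete the satisfied lines. Each clause of $\K$ is either satisfied or becomes a clause of $\K_0|_{G=0}$.

A line that mentions shares of more than $W$ atoms remains with probability at most $(3/4)^W$. Since $2^{W/3}(3/4)^W=o(1)$, the restricted proof satisfies the hypothesis of Lemma~\ref{lem:width} with probability $1-o(1)$.

Combining this random restriction with an independent draw of the atoms $Y_e$ gives the observable shares their correct distribution. So $\err(\Hy_0)$ is the expected error of its restriction, which is $1-o(1)$.

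\medskip\noindent\textbf{(3) The reduction.}
Take $\kappa=\kappa_0+1$. The time bound in the theorem is then at most $\exp(\sqrt W)\le2^{W/3}$. Run the supposed algorithm for that many steps on simulated examples. Check that it returns a correct proof, and estimate $\err(\Hy_0)$ on a large constant number of fresh examples. Declare $\Phi$ satisfiable if the check passes and the estimate is at most $3/4$. By the two cases, this decides SAT with bounded error in time $2^{O(W)}\mathrm{poly}(n)=2^{n_0^{o(1)}}$.
\end{proof}

A proof tree of depth $\log n$ is a treelike proof of logarithmic width with at most $n$ leaves. So Corollary~\ref{cor:width} and Theorem~\ref{thm:lower} concern the same problem, and its complexity is $\exp\bigl(2^{(\log n)^{1/2\pm o(1)}}\bigr)$.

\subsection{Bounded Space Is Not Enough}

\citet{gejuba} bound the space of a treelike proof and place no bound on its width. Space $2$ corresponds to unit propagation. For this class, even the running time of Corollary~\ref{cor:width} is out of reach.

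\begin{theorem}\label{thm:wide}
Under the same assumption, there is a constant $\kappa$ such that, for $g(n)=n^{1/(\log\log n)^\kappa}$, no randomized algorithm solves the following problem in time $2^{g(n)}$.

The input is a propositional Horn $\K$ and a query $\varphi$, with $N\le n$. All atoms are observable and always revealed. The query follows by unit propagation from $\K\wedge\Hy$, for some $\Hy$ with $\err(\Hy)\le1/g(n)$. With probability $2/3$, the algorithm must return a CNF $\Hy_0$ with $\K\wedge\Hy_0\models\varphi$ and $\err(\Hy_0)\le1/2$.
\end{theorem}

\begin{proof}
Let $\K=\{Y_{v,a}\wedge Z_{v,a}\rightarrow G: v\in V,\ a\in\Sigma\}$ and $\varphi=G$. We can take $n=n_0^{\Theta(t)}$, and $\kappa=2\kappa_0+1$ gives $g(n)\le W$.

Draw $\omega$ from Lemma~\ref{lem:noise}. In the model $M_\omega$, the atom $G$ is false, $Z_{v,a}$ is true exactly when $(v,a)\in\omega$, and $Y_{v,a}$ has the opposite value. This model satisfies $\K\wedge\neg G$. An example is obtained from $M_\omega$ by choosing a uniform $v^*\in V$ and making $Z_{v^*,a}$ true for all $a$.

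Suppose $\Phi$ is satisfiable. Let $\Hy$ consist of the unit clauses $Y_{v,a^*(v)}$ and the clause $\bigvee_vZ_{v,a^*(v)}$. It holds unless $a^*$ meets $\omega$, so its error is at most $W^{-7}$. Unit propagation refutes $\K\wedge\Hy\wedge\neg G$. A correct output $\Hy_0$ is false in every $M_\omega$, so
\[
\Pr[M_\omega\not\models\Hy_0]-\err(\Hy_0)\ge1/2.
\]

Suppose $\Phi$ is unsatisfiable, and let $\Hy_0$ be any CNF with at most $2^W$ clauses. Call a clause \emph{broad} if it has a positive literal $Z_{v,a}$ for at least $|V|/W$ values of $v$. A broad clause determines a dense labeling, and it is false in $M_\omega$ only if this labeling misses $\omega$. So some broad clause is false with probability at most $2^W\exp(-W^{3/2})=o(1)$. Any other clause that is false in $M_\omega$ stays false in the example, except with probability $1/W$ over $v^*$. Hence
\[
\Pr[M_\omega\not\models\Hy_0]-\err(\Hy_0)\le o(1).
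\]

Running the algorithm and estimating this difference by sampling decides SAT in time $2^{n_0^{o(1)}}$.
\end{proof}

In this instance the examples violate $\K$, and the sentence being certified is $\K\Rightarrow\varphi$, as in the soundness guarantee of Ge and Juba. Making $G$ hidden and always true makes $\K$ perfectly valid and leaves the argument intact. Both lower bounds concern the task of producing explicit premises. They do not rule out estimating the validity of the query by other means.

\section{Related Work}

Learning to reason originates with \citet{khardonroth}, and PAC-semantics with \citet{valiant}. The closest works are the query-driven algorithms of \citet{juba19} and \citet{gejuba}. We take the problem and the lifted setting from them, and the notion of concealment from \citet{michael}. To our knowledge, no earlier query-driven algorithm tolerates noise with a loss independent of the number of learned clauses, short of enumerating all proofs.

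\paragraph{Implicit learning and abduction.}
Implicit learning \citep{juba13,bellejuba,gjns} uses the examples without producing the premises. The algorithm of \citet{juba13} looks for a separate proof in each example, and so avoids the union bound when the premises are visibly true. Our results quantify the cost of asking for a single proof from a single set of rules. \citet{jlm} learn explicit $k$-DNF explanations from partial examples, with an error bound that grows with the number of terms.

\paragraph{Learning from bags.}
Lemma~\ref{lem:rew} is a form of boosting \citep{freundschapire}, and treating an example as a bag of views is multiple-instance learning. \citet{sabato} reduce multiple-instance classification to single-instance learning, with polynomial dependence on the bag size. We need a number of rounds logarithmic in the bag size, because each round multiplies the size of the proof. The recursion in Theorem~\ref{thm:obs} is the dynamic program of \citet{mehta}.

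\paragraph{Hardness of choosing premises.}
Choosing the cheapest sufficient premises is close to the minimum monotone satisfying assignment problem \citep{abmp,dinursafra}. \citet{hirahara} combined such a reduction with the PCP of \citet{dhk}, and Lemma~\ref{lem:noise} follows this line. Such arguments constrain a learner that selects from a given list of premises. They do not constrain a learner that invents wider clauses, and Theorem~\ref{thm:main} shows that this freedom helps. Lemma~\ref{lem:width} is the new step that limits it. Its proof uses the game view of resolution \citep{pudlak} and the heavy-edge argument of \citet{sleator}.

\paragraph{Proof complexity.}
Finding short general resolution proofs is NP-hard \citep{atserias}. This does not imply Theorem~\ref{thm:lower}, where the promised proof has logarithmic depth and can be found in quasipolynomial time once its premises are known. Random resolution \citep{pudlakthapen} also permits extra axioms that are usually true. That work studies when short proofs exist, whereas we study the cost of finding them.

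\section{Conclusion and Future Work}

Error need not accumulate along a narrow treelike proof. By adding redundancy to its rules, a query-driven learner can come arbitrarily close to the visible error of the best rules, at the lifted level and in the presence of hidden predicates. Under a standard assumption, the time this takes is $\exp\bigl(2^{(\log n)^{1/2\pm o(1)}}\bigr)$.

Three questions remain. First, Theorem~\ref{thm:lower} requires the learner to justify its rules by resolution. We do not know whether the bound holds for all CNFs that entail the query, or whether counting arguments and weighted rules allow faster algorithms. Second, our upper bounds do not cover narrow proofs that reuse lemmas heavily. Third, the redundant clauses are wider than those of the best proof, so we need bounded concealment for wider clauses. It would be useful to know the best achievable error when concealment is bounded only for clauses of constant width.

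\end{document}
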